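# Typical Scenarios of Spatially Bound Uncertainty Sets in Radiotherapy Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatially bound uncertainty set limits the radiosensitivity difference of every two tumor voxels by a function $\Gamma$ of their distance. A robust plan must keep the adjusted dose homogeneous throughout this set. We ask how much of the set is responsible for the resulting cost of robustness. We consider a cubic tumor with $n$ voxels and a class of concave $\Gamma$ that includes powers and logarithms. We determine, up to constant factors, the best log-homogeneity that can be guaranteed on all but a fraction $p$ of the set's volume. It is proportional to $\Gamma(r)$, where $r\Gamma(r)^2=\log(n/p)$, until $r$ reaches the size of the tumor. The upper bound holds for every patient image, and the lower bound holds whenever the box constraints are wide. For logarithmic $\Gamma$ we also find the leading constant: a typical scenario has range of order $\log\log n$, while the worst case has order $\log n$. Consequently, uniform sampling needs exponentially many scenarios, in a power of $n$, to reveal any fixed fraction of the worst case.

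## 1 Introduction

The biological effect of radiation on a tumor voxel $v$ is often modeled by an adjusted dose $\phi_vd_v$, where $d_v$ is the physical dose and $\phi_v$ is an uncertain radiosensitivity. Nohadani and Roy (2017) let $\phi$ vary in a box around the measured image. Goldberg, Langer and Shtern (2024) reduce the conservatism of that model by adding the constraint $|\phi_u-\phi_v|\le\Gamma(|u-v|)$ for every voxel pair. They call the result a spatially bound (SB) set, and require a homogeneous adjusted dose in each of its scenarios.

It is natural to ask whether the worst case of this set resembles its other members. For a box it does. A uniformly random point of a box of half-width $\delta$ almost certainly has one voxel deviating by nearly $+\delta$ and another by nearly $-\delta$. For an SB set the question appears not to have been studied. Its answer determines how much is gained by replacing the robust constraint with a chance constraint, and whether a plan can be validated by sampling.

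The uniform distribution is a standard reference in probabilistic robustness analysis (Barmish and Lagoa, 1997). However, the classical tradeoff between protection and violation probability (Bertsimas and Sim, 2004) assumes independent coefficients. Goldberg, Poss and Shtern (2025) give guarantees for sets with pairwise difference bounds. They start from a given covariance and construct a set, and they compute volumes in a five-dimensional example. Here the set is given, its dimension is large, and the dependence is created by its constraints.

The closest mathematical work concerns random surfaces. Peled (2017) shows that a random integer-valued Lipschitz function on a lattice of sufficiently high dimension $D$ has range of order $(\log n)^{1/D}$. Lower bounds on the range for general graphs are due to Benjamini, Yadin and Yehudayoff (2007) and, for real values, Işık and Park (2024). The variance inequality of Brascamp and Lieb (1976) needs a potential with positive curvature. Magazinov and Peled (2022) and Sellke (2024) weaken this requirement, and the former also obtain tails that decay faster than Gaussian. These works treat interactions between neighbors. In an SB set all pairs interact, the density is constant, and the image adds arbitrary obstacles.

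We show that a typical scenario uses $\Gamma$ only up to the distance $r_n$ defined by $r_n\Gamma(r_n)^2=\log n$. The table gives the consequences for the range $\max_v\phi_v-\min_v\phi_v$ when the box is wide. Here $\alpha,\theta\in(0,1)$ and $\kappa\in(0,1]$ are fixed.

| $\Gamma(r)$ | Worst-case range | Typical range | Volume fraction attaining $\theta$ times the worst case |
|---|---|---|---|
| $r^\alpha$ | $\Theta(n^{\alpha/3})$ | $\Theta\big((\log n)^{\alpha/(1+2\alpha)}\big)$ | $\exp\big(-\Theta(n^{(1+2\alpha)/3})\big)$ |
| $1+\kappa\log r$ | $(\kappa/3+o(1))\log n$ | $(2\kappa+o(1))\log\log n$ | $\exp\big(-n^{\theta/6+o(1)}\big)$ |

The paper proceeds as follows. Section 2 defines the model. Section 3 proves a variance inequality that holds for every image and deduces upper tail bounds. Section 4 proves matching lower bounds: a peak of radius $r$ costs only $O(r\Gamma(r)^2)$ in log-volume, although it moves about $r^3$ voxels. Section 5 derives the main results, Theorems 10 and 11, on the typical range and the cost of robustness.

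## 2 Modeling Random Scenarios

### 2.1 The Uncertainty Set and Chance-Constrained Homogeneity

The tumor is $T=\{1,\dots,N\}^3$, with $n=N^3$ voxels and Euclidean distance $|u-v|$. Given an image $\hat\phi\in\mathbb R^T$ and $\delta>0$, the SB set is
$$\mathcal U=\{\phi\in\mathbb R^T:\ |\phi_v-\hat\phi_v|\le\delta,\ \ |\phi_u-\phi_v|\le\gamma_{uv},\ \ \forall u,v\in T\},\qquad \gamma_{uv}=\Gamma(|u-v|).$$
We assume that it has nonempty interior, and we measure radiosensitivity in units of $\Gamma(1)$.

**Assumption 1.** *The function $\Gamma$ is nondecreasing and concave on $[0,\infty)$, with $\Gamma(0)=0$ and $\Gamma(1)=1$. Moreover:*

*(i) for some $\alpha\in(0,1)$, $\Gamma(2r)\le2^\alpha\Gamma(r)$ for all $r\ge1$;*

*(ii) $\Gamma(\log^2r)/\Gamma(r)\to0$ as $r\to\infty$.*

Both functions in the table qualify once they are extended linearly to $[0,1]$. The assumption implies that $\gamma$ is a metric, that $\Gamma$ is unbounded, and that $\Gamma(\lambda r)\le\lambda\Gamma(r)$ for $\lambda\ge1$.

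Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\Gamma$, and on an accuracy parameter $\eta$ when one is present. We assume that $N$ exceeds such a constant. The volume of a set $K$, in its own dimension, is $|K|$.

Let $\mathbb P$ be the uniform distribution on $\mathcal U$, let $\phi^c=\mathbb E\phi$ be the centroid, and let $\xi=\phi-\phi^c$. The *range* of a vector is $\operatorname{osc}(\phi)=\max_v\phi_v-\min_v\phi_v$, and $\bar\gamma=\max_{u,v}\gamma_{uv}$.

When discussing homogeneity we assume that all intervals $[\hat\phi_v-\delta,\hat\phi_v+\delta]$ lie in some $[\Lambda/3,\Lambda]$. The ratio 3 is the maximal oxygen enhancement ratio used by Goldberg, Langer and Shtern (2024). For $s\ge t$ in this interval,
$$s-t\le\Lambda\log(s/t)\le3(s-t).\tag{1}$$
The homogeneity of a dose vector $d>0$, and the best homogeneity attainable with violation probability $p$, are
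$$\hat\mu(d,\phi)=\max_{u,v\in T}\frac{\phi_ud_u}{\phi_vd_v},\qquad \mu_p=\inf\{\mu:\ \mathbb P(\hat\mu(d,\phi)>\mu)\le p\text{ for some }d>0\}.$$
Thus $\mu_0$ is the best robust homogeneity when every dose vector is deliverable.

For $s\ge1$, let $R(s)$ be the solution of $r\Gamma(r)^2=s$, and note that $R(2s)\le2R(s)$. The relevant distances are
$$r_n=R(\log n),\qquad r_{n,p}=\min\{N,R(\log(n/p))\},\qquad r_{n,0}=N.$$

The next lemma shows that the spatial constraints always leave a voxel some room. Let $\omega=2-2^\alpha\in(0,1)$.

**Lemma 2.** *If $|u-i|,|u-j|\ge r\ge1$, then $\gamma_{ui}+\gamma_{uj}-\gamma_{ij}\ge\omega\Gamma(r)$.*

*Proof.* By concavity, $\Gamma(s)+\Gamma(t)-\Gamma(s+t)$ is nondecreasing in $s$ and in $t$. Since $|i-j|\le|u-i|+|u-j|$, the left-hand side is at least $2\Gamma(r)-\Gamma(2r)\ge\omega\Gamma(r)$. ∎

In particular, fix all coordinates of a scenario except one. The spatial constraints then confine that coordinate to an interval of length between $\omega$ and $2$.

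### 2.2 The Effect of the Box Constraints

The *shape* of $\phi$ is the vector obtained by subtracting its average. Let $\mathbb P_0$ be the uniform distribution on the zero-average vectors that satisfy the spatial constraints. Define the *margin* $\sigma=2\delta-\operatorname{osc}(\hat\phi)$.

**Observation 3.** *Under $\mathbb P$, the shape $\psi$ has density $w/\mathbb E_0w$ with respect to $\mathbb P_0$, where $w(\psi)=(2\delta-\operatorname{osc}(\psi-\hat\phi))_+$. If $\sigma\ge0$, then $|w(\psi)-\sigma|\le\operatorname{osc}(\psi)$. Hence the density lies in $[1/3,3]$ when $\sigma\ge2\bar\gamma$, and it tends uniformly to $1$ as $\delta\to\infty$.*

Indeed, the constants that can be added to $\psi$ to obtain a point of $\mathcal U$ form an interval of length $w(\psi)$. We call the box *wide* if $\sigma\ge2\bar\gamma$. Bounds on the shape that hold for all large $\delta$ also hold under $\mathbb P_0$.

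## 3 Upper Bounds on Radiosensitivity Differences

### 3.1 A Variance Inequality

For $h\in\mathbb R^T$, let $\mathbb P^h$ be the distribution on $\mathcal U$ with density proportional to $e^{\langle h,\phi\rangle}$. Define
$$\mathcal E(\psi)=\sum_{\{a,b\}:\,|a-b|=1}(\psi_a-\psi_b)^2,\qquad\|g\|_*=\sup\{\langle g,\psi\rangle:\mathcal E(\psi)\le1\}.$$

We need two lemmas, both proved in Appendix A. The first is a version for polytopes of the $L^2$ method, as used for lattice fields by Helffer and Sjöstrand (1994) and for convex bodies by Klartag (2009). As usual, $H^1$ denotes the Sobolev space of functions with square-integrable first derivatives.

**Lemma 4.** *For every smooth $f:\mathbb R^T\to\mathbb R$ there is a vector field $X\in H^1(\mathcal U;\mathbb R^T)$, with zero normal component on $\partial\mathcal U$, such that*
$$\operatorname{Var}^hf=\mathbb E^h\langle\nabla f,X\rangle\qquad\text{and}\qquad\mathbb E^h\sum_{u,v}(\partial_uX_v)^2\le\operatorname{Var}^hf.$$

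**Lemma 5.** *Let $K\subset\mathbb R^k$ be a full-dimensional polytope with at most $m$ facets and diameter at most $D$. For a facet $F$, let $t_F$ be the width of $K$ in the direction normal to $F$. Call $F$ large if $t_F|F|\ge|K|/(m(k+2)^k)$.*

*(i) The polyhedron $K'$ defined by the large facets alone lies in the dilation of $K$ by a factor of $2$ about its centroid.*

*(ii) If $F$ is large and $g$ is smooth, then $\int_Kg^2\le C(k,m,D)\big(\int_K|\nabla g|^2+\int_Fg^2\big)$.*

**Proposition 6.** *Let $\|h\|_\infty\le1$, and let $f$ be a smooth function of the shape. Then, for every $\hat\phi$ and $\delta$,*
$$\operatorname{Var}^hf\le C\,\mathbb E^h\|\nabla f\|_*^2.$$

*Proof.* Fix $\rho\ge2$ with $\omega\Gamma(\rho-1)>4$. Consider adjacent voxels $a,b$, and let $B=\{v\in T:|v-a|\le\rho\}$. Fix values $\zeta$ on $T\setminus B$ such that the section
$$K=\{\psi\in\mathbb R^B:(\psi,\zeta)\in\mathcal U\}$$
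has nonempty interior. It is defined by *pair* constraints inside $B$, by *box* constraints, and by *external* constraints $|\psi_u-\zeta_i|\le\gamma_{ui}$. It has at most $|B|^2+|B|\le C$ facets. Its diameter is at most $C$, because some voxel outside $B$ is within distance $\rho+1$ of $a$.

Form a graph on $B$ and one extra node $o$. Join $u$ to $v$ if a pair constraint on them defines a large facet. Join $u$ to $o$ if a box constraint on $u$ does so. We claim that $a$ and $b$ are connected in this graph.

Otherwise, one of them, say $a'$, lies in a component $S$ that contains neither $o$ nor the other one, $b'$. Take any point of $K$, and replace its coordinates $u\in S$ by
$$\psi_u^+=\min_{i\notin B}(\zeta_i+\gamma_{ui})\qquad\text{or, alternatively, by}\qquad\psi_u^-=\max_{j\notin B}(\zeta_j-\gamma_{uj}).$$
These are the extensions of McShane (1934). By the triangle inequality, each satisfies all external constraints and all pair constraints inside $S$. No other large facet involves $S$, so both points lie in $K'$.

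By Lemma 2, $\psi^+_{a'}-\psi^-_{a'}\ge\omega\Gamma(\rho-1)>4$, while the two points agree at $b'$. However, $\psi_{a'}-\psi_{b'}\in[-1,1]$ on $K$. By Lemma 5(i), this difference varies by at most $4$ on $K'$. The contradiction proves the claim.

Now let $X$ be a smooth vector field, and put $X_o=0$. Along a simple path from $a$ to $b$, write $X_a-X_b$ as a sum of terms $X_u-X_v$. Up to a factor $\pm1$ or $\pm\sqrt2$, each term equals $\langle X,\nu_F\rangle$, where $\nu_F$ is the unit normal of the corresponding large facet. Lemma 5(ii) gives
$$\int_K(X_a-X_b)^2\le C\int_K\sum_{u,v\in B}(\partial_uX_v)^2+C\sum_F\int_F\langle X,\nu_F\rangle^2,$$
where $F$ ranges over the facets defined by pair or box constraints.

The weight $e^{\langle h,\phi\rangle}$ varies by a factor of at most $C$ on $K$, so it can be inserted in all three integrals. Integrate over $\zeta$. Pair and box constraints do not involve $\zeta$. Hence the last sum integrates to at most the weighted integral of $\langle X,\nu\rangle^2$ over $\partial\mathcal U$.

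The resulting inequality extends to $H^1$, by density of smooth fields and continuity of the trace. For the field of Lemma 4 the boundary term vanishes. Each pair $u,v$ belongs to $B$ for at most $C$ choices of $a,b$, so summation yields $\mathbb E^h\mathcal E(X)\le C\operatorname{Var}^hf$. Finally,
$$\operatorname{Var}^hf=\mathbb E^h\langle\nabla f,X\rangle\le\big(\mathbb E^h\|\nabla f\|_*^2\big)^{1/2}\big(C\operatorname{Var}^hf\big)^{1/2}.\qquad∎$$

### 3.2 Tail Bounds

For a subcube $Q\subseteq T$ with $s^3$ voxels, let $m_Q$ be the uniform probability vector on $Q$. The discrete Poincaré inequality states that
$$\sum_{v\in Q}(\psi_v-\langle m_Q,\psi\rangle)^2\le s^2\mathcal E(\psi).\tag{2}$$

**Proposition 7.** *Let $\eta\in(0,1]$, $x,y\in T$ and $1\le r\le N$. Then*
$$\mathbb P\big(\xi_x-\xi_y\ge(4+\eta)\Gamma(r)\big)\le e^{-cr\Gamma(r)^2}.$$
*If $\hat\phi$ is constant, and also under $\mathbb P_0$, the same bound holds for the event $\phi_x-\phi_y\ge(2+\eta)\Gamma(r)$.*

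*Proof.* Suppose that $Q\subseteq Q'$ have sides $s$ and at most $2s$. By (2) and the Cauchy–Schwarz inequality, $\|m_Q-m_{Q'}\|_*^2\le4/s$. Doubling the side until $T$ is reached gives $\|m_Q-m_T\|_*\le Cs^{-1/2}$.

Take subcubes $Q_x\ni x$ and $Q_y\ni y$ of side $s=\lceil r/2\rceil$, whose diameters are at most $r$. The vector $g=m_{Q_x}-m_{Q_y}$ satisfies $\|g\|_*^2\le C/r$ and $\|g\|_\infty\le s^{-3}$.

The function $\Psi(\lambda)=\log\mathbb Ee^{\lambda\langle g,\xi\rangle}$ has $\Psi(0)=\Psi'(0)=0$. By Proposition 6,
$$\Psi''(\lambda)=\operatorname{Var}^{\lambda g}\langle g,\phi\rangle\le C/r\qquad\text{for }0\le\lambda\le s^3.$$
Apply Markov's inequality with $\lambda=c\eta r\Gamma(r)$. This is at most $s^3$ for small $c$, since $\Gamma(r)\le r$. We obtain
$$\mathbb P(\langle g,\xi\rangle\ge\eta\Gamma(r))\le e^{-cr\Gamma(r)^2}.$$

Every point of $\mathcal U$, including $\phi^c$, satisfies $|\phi_x-\phi_y-\langle g,\phi\rangle|\le2\Gamma(r)$. This proves the first claim. If $\hat\phi$ is constant, then $\phi^c=\hat\phi$ by symmetry, so the error $2\Gamma(r)$ is incurred only once. Letting $\delta\to\infty$ gives the claim for $\mathbb P_0$. ∎

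We record two consequences for general images. First, for $0<p\le1/4$,
$$\mathbb P\big(\operatorname{osc}(\xi)>C\Gamma(r_{n,p})\big)\le p^2/9.\tag{3}$$
To see this, let $r$ be a large constant multiple of $r_{n,p}$. If $r\le N$, use a union bound over $x,y$. Otherwise use $\operatorname{osc}(\xi)\le2\bar\gamma\le4\Gamma(r)$.

Second, take $p=1/n$ in (3) and use $\operatorname{osc}(\xi)\le4N$. There is then a constant $C_0$, depending only on $\Gamma$, such that
$$\mathbb E\operatorname{osc}(\xi)^2\le\Omega^2,\qquad\text{where }\Omega=C_0\Gamma(r_n).\tag{4}$$
Both (3) and (4) hold under $\mathbb P_0$ with $\phi$ in place of $\xi$.

For constant $\hat\phi$, and under $\mathbb P_0$, we also have for all $u\ne v$
$$\mathbb P(|\phi_u-\phi_v|>C_1)\le\tfrac1{10},\tag{5}$$
$$\mathbb P(|\phi_u-\phi_v|\ge\eta\gamma_{uv}-5)\le q(|u-v|),\qquad\text{where }q(t)=Ce^{-c\log^2t}.\tag{6}$$
For (5), take $r$ to be a large constant and $C_1=3\Gamma(r)$. For (6), take $r=\log^2|u-v|$. By Assumption 1(ii), $3\Gamma(r)\le\eta\gamma_{uv}-5$ at large distances, and bounded distances are absorbed in $C$.

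## 4 Lower Bounds on Radiosensitivity Differences

For an array $b=(b_{uv})_{u\ne v}$, let
$$\mathcal L(b)=\{\psi\in\mathbb R^T:\psi_u-\psi_v\le b_{uv},\ \forall u\ne v\}.$$
Adding a peak $\tau$ to a scenario amounts to changing $\gamma_{uv}$ into $\gamma_{uv}-\tau_u+\tau_v$. We will express this change as a convex combination of changes that each involve a single displacement $v-u$.

Fix $x,y\in T$, take $\hat\phi=0$, and let $\delta$ be sufficiently large in terms of $N$. Define
$$G=\{\phi\in\mathcal U:\|\phi\|_\infty\le\delta/2,\ |\phi_x-\phi_y|\le C_1\},$$
$$W=\{\psi\in\mathbb R^T:\|\psi\|_\infty\le\delta/2+1,\ |\psi_x-\psi_y|\le C_1+2\},$$
and $V(b)=|\mathcal L(b)\cap W|/|\mathcal U|$.

Since $\mathbb P(\|\phi\|_\infty\le\delta/2)\to1/2$ as $\delta\to\infty$, (5) gives $\mathbb P(G)\ge1/3$. The function $V$ is nondecreasing, and it is log-concave by the Brunn–Minkowski inequality. The reflection $\psi\mapsto-\psi$ shows that $V(b)=V(b^\top)$.

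The next lemma pairs two opposite deformations, so that the first-order terms of their Jacobians cancel. This device is used for hard-core models by Richthammer (2007) and by Miłoś and Peled (2015).

**Lemma 8.** *Let $z\in\mathbb Z^3\setminus\{0\}$. Suppose that the array $\beta$ has at most $m$ nonzero entries, all in positions $(u,u+z)$ and all of absolute value at most $\epsilon\le\omega/8$. Then*
$$\log V(\gamma+\beta)+\log V(\gamma-\beta)\ge-2\log3-Cm\epsilon^2q(|z|).$$

*Proof.* For each sign we construct a map $\Phi^\pm:G\to\mathcal L(\gamma\pm\beta)\cap W$. Process the nonzero entries in a fixed order. At the entry $(u,u')$, where $u'=u+z$, change the bound $\gamma_{uu'}$ to $\gamma_{uu'}\pm\beta_{uu'}$. Keeping the other coordinates fixed, send coordinate $u$ from its old feasible interval onto its new one by the increasing affine map.

If $\psi$ and $b$ are the current point and the current bounds, these intervals are
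$$[L,\min\{H,M\}]\qquad\text{and}\qquad[L,\min\{H\pm\beta_{uu'},M\}],$$
where
$$L=\max_{v\ne u}(\psi_v-b_{vu}),\qquad H=\psi_{u'}+\gamma_{uu'},\qquad M=\min_{v\ne u,u'}(\psi_v+\gamma_{uv}).$$
Let $L_0,H_0,M_0$ be the same quantities at the starting point $\phi$ with bounds $\gamma$. Each coordinate moves at most once, and by at most $\epsilon$. Therefore
$$|H-H_0|\le\epsilon,\qquad|M-M_0|\le\epsilon,\qquad|L-L_0|\le2\epsilon.$$
By Lemma 2, both intervals have length at least $\omega-4\epsilon\ge\omega/2$.

It follows that every step is well defined and injective, and that the final point lies in $\mathcal L(\gamma\pm\beta)\cap W$. Let $J_u^\pm(\phi)$ be the ratio of the new length to the old one. Applying Fubini's theorem at each step gives $|\Phi^\pm(G)|=\int_G\prod_uJ_u^\pm$. There are three cases.

- If $H_0>M_0+3\epsilon$, then $J_u^+=J_u^-=1$.
- If $H_0<M_0-3\epsilon$, then $J_u^\pm=1\pm\beta_{uu'}/(H_0-L_0)+O(\epsilon^2)$. Hence $\log(J_u^+J_u^-)\ge-C\epsilon^2$.
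- If $|H_0-M_0|\le3\epsilon$, then $|J_u^\pm-1|\le2\epsilon/\omega$. Hence $\log(J_u^+J_u^-)\ge-C\epsilon$.

Since $u$ has a neighbor other than $u'$, we have $M_0\le\phi_u+2$. The second and third cases therefore imply $\phi_u-\phi_{u'}\ge\gamma_{uu'}-3$. By (6), the second case has probability at most $q(|z|)$.

For the third case, condition on all coordinates except $u'$, which fixes $M_0$. Suppose that the resulting segment contains a point of $G$ in the third case. The box constraints do not cut this segment, so its length is between $\omega$ and $2$. The conditional probability of the third case is then at most $6\epsilon/\omega$. Moreover, $\phi_u-\phi_{u'}\ge\gamma_{uu'}-5$ on the entire segment. Thus $G$ and the third case occur together with probability at most $C\epsilon q(|z|)$.

Altogether, $\mathbb E[\log(J_u^+J_u^-)\mid G]\ge-C\epsilon^2q(|z|)$. Jensen's inequality gives
$$\log V(\gamma+\beta)+\log V(\gamma-\beta)\ge2\log\mathbb P(G)+\sum_u\mathbb E[\log(J_u^+J_u^-)\mid G],$$
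and the claim follows. ∎

**Proposition 9.** *For every $\eta\in(0,1)$ there are $r_0$ and $C$ such that, if $r\ge r_0$ and $2\Gamma(r)\le\gamma_{xy}$, then*
$$\mathbb P_0\big(\phi_x-\phi_y\ge(2-\eta)\Gamma(r)\big)\ge e^{-Cr\Gamma(r)^2}.$$

*Proof.* We prove the bound with $2-5\eta$ in place of $2-\eta$, for $\eta<1/5$.

<u>The peak.</u> Let $\epsilon=\Gamma(r)/r$, which is at most $2r^{\alpha-1}$, and define
$$\tau_v=(1-2\eta)\,\epsilon\,\big[(r-|v-x|)_+-(r-|v-y|)_+\big].$$
Its support $S$ has at most $Cr^3$ voxels. The two balls are disjoint, because $\Gamma(2r)<2\Gamma(r)\le\gamma_{xy}$. We claim that
$$|\tau_u-\tau_v|\le(1-2\eta)\min\{\epsilon|u-v|,\gamma_{uv}\}.\tag{7}$$
If $u$ and $v$ meet at most one of the balls, this follows from $\epsilon\min\{|u-v|,r\}\le\gamma_{uv}$.

Otherwise, say $t=|u-x|+|v-y|\le2r$. Then $|\tau_u-\tau_v|=(1-2\eta)\epsilon(2r-t)$ and $|u-v|\ge|x-y|-t\ge2r-t$. The inequality $\epsilon(2r-t)\le\Gamma(|x-y|-t)$ holds at $t=0$ and at $t=2r$, and so in between by concavity. This proves (7).

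Let $b^*_{uv}=\gamma_{uv}-\tau_u+\tau_v$. If $\psi\in\mathcal L(b^*)\cap W$, then $\phi=\psi+\tau$ lies in $\mathcal U$. For large $r_0$ it also satisfies
$$\phi_x-\phi_y\ge(2-4\eta)\Gamma(r)-C_1-2\ge(2-5\eta)\Gamma(r).$$
It therefore suffices to prove $\log V(b^*)\ge-Cr\Gamma(r)^2$ and let $\delta\to\infty$.

<u>Long pairs.</u> Let $\ell=\epsilon^{-1/6}\ge cr^{(1-\alpha)/6}$. Put $b^0_{uv}=\eta\gamma_{uv}$ if $|u-v|>\ell$ and $\{u,v\}$ meets $S$. Put $b^0_{uv}=\gamma_{uv}$ otherwise. By (6),
$$V(b^0)\ge\mathbb P(G)-Cr^3\sum_{z\in\mathbb Z^3:\,|z|>\ell}q(|z|)\ge1/4$$
for large $r_0$, because $q$ decays faster than every power.

<u>Short pairs.</u> For $0<|z|\le\ell$, choose weights $\lambda_z$ proportional to $|z|^{-4}$ and with sum $\eta$. Since $|z|^{-4}$ is summable over $\mathbb Z^3\setminus\{0\}$, we have $\lambda_z\ge c|z|^{-4}$. Let $\beta^z$ have entries
$$\beta^z_{u,u+z}=(\tau_{u+z}-\tau_u)/\lambda_z$$
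and zeros elsewhere. At most $Cr^3$ entries are nonzero. For large $r_0$, their absolute values are at most
$$\epsilon|z|/\lambda_z\le C\epsilon\ell^5=C\epsilon^{1/6}\le\omega/8.$$
Also, $(\gamma-\beta^z)^\top=\gamma+\beta^{-z}$. Lemma 8 therefore gives
$$\log V(\gamma+\beta^z)+\log V(\gamma+\beta^{-z})\ge-2\log3-Cr^3\epsilon^2|z|^2\lambda_z^{-2}q(|z|).$$

<u>Combining the bounds.</u> Entrywise,
$$b^*\ge(1-\eta)b^0+\sum_z\lambda_z(\gamma+\beta^z).$$
Indeed, equality holds for short pairs and for pairs that miss $S$. For the remaining pairs the right-hand side is at most $2\eta\gamma_{uv}$, which is at most $b^*_{uv}$ by (7). Monotonicity and log-concavity of $V$, together with $\lambda_z=\lambda_{-z}$, now yield
$$\log V(b^*)\ge-\log4-Cr^3\epsilon^2\sum_z|z|^6q(|z|)\ge-Cr\Gamma(r)^2.\qquad∎$$

## 5 The Typical Range and the Cost of Robustness

The first theorem distinguishes two cases by comparing the margin $\sigma$ with $\Omega=C_0\Gamma(r_n)$ from (4). With a large margin, a typical scenario is nearly constant, whatever the image shows. Otherwise it is uniformly close to the centroid.

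**Theorem 10.** *Suppose that Assumption 1 holds.*

*(i) If $\sigma\ge2\Omega$, then for every $\eta\in(0,1)$, with probability tending to $1$ as $N\to\infty$,*
$$(2-\eta)\Gamma(cr_n)\le\operatorname{osc}(\phi)\le(2+\eta)\Gamma(Cr_n).$$
*Thus $\operatorname{osc}(\phi)=\Theta(\Gamma(r_n))$. If $\Gamma(2r)/\Gamma(r)\to1$, then $\operatorname{osc}(\phi)/\Gamma(r_n)\to2$ in probability.*

*(ii) If $\sigma<2\Omega$ and $0<p\le1/4$, then $\|\phi-\phi^c\|_\infty\le C\Gamma(r_{n,p})$ with probability at least $1-p$.*

*Proof.* <u>Part (i):</u> By Observation 3, (4) and the Cauchy–Schwarz inequality, every event $A$ determined by the shape satisfies
$$\mathbb P(A)\le\frac{\sigma+\Omega}{\sigma-\Omega}\,\mathbb P_0(A)^{1/2}\le3\,\mathbb P_0(A)^{1/2}.\tag{8}$$
It thus suffices to work under $\mathbb P_0$. The upper bound follows from Proposition 7 with $r=Cr_n$ and a union bound.

For the lower bound, choose at least $n/3$ disjoint voxel pairs $(x,x')$ with $x'-x=(\lceil N/2\rceil,0,0)$. Let $r=cr_n$ and $t=(2-\eta/2)\Gamma(r)$. Since $r_n\le\log n$, Assumption 1(ii) gives $2\Gamma(r)\le\gamma_{xx'}$. For small $c$, Proposition 9 gives $\mathbb P_0(\phi_x-\phi_{x'}\ge t)\ge N^{-1/4}$.

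Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, with $0\le\chi'\le2$. Put
$$Z=\sum_{(x,x')}\chi(\phi_x-\phi_{x'}-t).$$
Then $\mathbb E_0Z\ge nN^{-1/4}/3$. The entries of $\nabla Z$ sum to zero and are bounded by $2$, so (2) gives $\|\nabla Z\|_*^2\le4nN^2$. By Proposition 6 and Chebyshev's inequality,
$$\mathbb P_0(Z=0)\le\frac{CnN^2}{n^2N^{-1/2}}=CN^{-1/2}.$$
If $Z>0$, then $\operatorname{osc}(\phi)>t-1\ge(2-\eta)\Gamma(r)$.

<u>Part (ii):</u> Write $\mathcal U(\delta)$ to show the dependence on $\delta$. By the Brunn–Minkowski inequality, $|\mathcal U(\delta)|$ is log-concave. Hence, for each $s\ge0$,
$$\mathbb P(\delta-\|\phi-\hat\phi\|_\infty\ge s)=|\mathcal U(\delta-s)|/|\mathcal U(\delta)|$$
is nondecreasing in $\delta$. Given the shape, $\delta-\|\phi-\hat\phi\|_\infty$ is uniform on $[0,w/2]$. It follows that $\mathbb Ew$ is nondecreasing in $\delta$.

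At the value of $\delta$ for which $\sigma=2\Omega$, Observation 3 and (4) give
$$\mathbb Ew=\mathbb E_0w^2/\mathbb E_0w\le(3\Omega)^2/\Omega=9\Omega.$$
The same bound therefore holds for the given, smaller $\delta$. Consequently,
$$w(\phi^c)\le\mathbb Ew(\phi)+\mathbb E\operatorname{osc}(\xi)\le10\Omega.$$

Both $\phi^c$ and $\phi^c+\xi$ satisfy the box constraints, so
$$\min_v\xi_v\le\delta-\max_v(\phi^c_v-\hat\phi_v)\le w(\phi^c).$$
Likewise $\max_v\xi_v\ge-w(\phi^c)$. Thus $\|\xi\|_\infty\le10\Omega+\operatorname{osc}(\xi)$, and (3) completes the proof. ∎

We can now determine the tradeoff between homogeneity and violation probability, from constant $p$ down to the robust case $p=0$.

**Theorem 11.** *Suppose that Assumption 1 holds and $0\le p\le1/4$. For every image and every $\delta$,*
$$\Lambda\log\mu_p\le C\,\Gamma(r_{n,p}),$$
*and this bound is met by the uniform dose or by $d_v=1/\phi^c_v$. If the box is wide, then also*
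$$\Lambda\log\mu_p\ge c\,\Gamma(r_{n,p}).$$

*Proof.* <u>Upper bound:</u> For $p=0$, use the uniform dose, (1), and $\operatorname{osc}(\phi)\le\bar\gamma\le2\Gamma(N)$. Let $p>0$. If $\sigma\ge2\Omega$, then (8) and the version of (3) for $\mathbb P_0$ give $\mathbb P(\operatorname{osc}(\phi)>C\Gamma(r_{n,p}))\le p$. The uniform dose again suffices. If $\sigma<2\Omega$, take $d_v=1/\phi_v^c$. By (1), $\Lambda\log\hat\mu(d,\phi)\le6\|\xi\|_\infty$, and Theorem 10(ii) applies.

<u>Lower bound:</u> We may assume $p>0$, since $\mu_0\ge\mu_p$ and $r_{n,p}=N$ for small $p$. We first find $t\ge c\Gamma(r_{n,p})$ such that
$$\mathbb P(\operatorname{osc}(\phi)\ge t)\ge3p.\tag{9}$$
If $p\ge1/n$, then $r_{n,p}\le2r_n$. Assumption 1(ii) gives $\bar\gamma\ge\Omega$, so (9) follows from Theorem 10(i).

If $p<1/n$, take opposite corners $x,y$ of $T$. For a small constant $c'$, let $r$ be the largest number satisfying $r\le c'r_{n,p}$ and $2\Gamma(r)\le\bar\gamma$. Then $t=\Gamma(r)\ge c\Gamma(r_{n,p})$ and $r\Gamma(r)^2\le2c'\log(1/p)$. By Proposition 9 and Observation 3, the probability in (9) is at least $\sqrt p/3\ge3p$.

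Suppose that $d$ attains homogeneity $\mu$ with violation probability at most $p$. Let $\phi,\phi'$ be independent scenarios, and now let $x$ and $y$ maximize and minimize $\phi$. By (5) and Observation 3, conditionally on $\phi$ we have $|\phi'_x-\phi'_y|\le C_1$ with probability at least $7/10$. This event and the event in (9) occur together with probability greater than $2p$. For some outcome in their intersection, therefore, neither scenario violates homogeneity. For that outcome,
$$\mu^2\ge\frac{\phi_xd_x}{\phi_yd_y}\cdot\frac{\phi'_yd_y}{\phi'_xd_x}=\frac{\phi_x}{\phi_y}\cdot\frac{\phi'_y}{\phi'_x}.$$
By (1), $2\Lambda\log\mu\ge t-3C_1$, which is at least $t/2$ for large $N$. ∎

For a wide box, a violation probability of $n^{-k}$ with $k$ fixed thus reduces the optimal log-homogeneity by a factor of order $\Gamma(N)/\Gamma(r_n)$, which tends to infinity. The last result measures how rare the scenarios behind this gap are.

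**Corollary 12.** *Suppose that the box is wide, so that the largest range in $\mathcal U$ is $\bar\gamma$. For fixed $\theta\in(0,1)$,*
$$-\log\mathbb P(\operatorname{osc}(\phi)\ge\theta\bar\gamma)=\begin{cases}\Theta(n^{(1+2\alpha)/3})&\text{if }\Gamma(r)=r^\alpha,\\ n^{\theta/6+o(1)}&\text{if }\Gamma(r)=1+\kappa\log r.\end{cases}$$

*Proof.* For $0<\eta<1-\theta$, define $r_\pm$ by $(2\pm\eta)\Gamma(r_\pm)=\theta\bar\gamma$. Apply Proposition 7 to all pairs and Proposition 9 to opposite corners. By Observation 3,
$$\tfrac13e^{-Cr_-\Gamma(r_-)^2}\le\mathbb P(\operatorname{osc}(\phi)\ge\theta\bar\gamma)\le3n^2e^{-cr_+\Gamma(r_+)^2}.$$
In the first case $r_\pm=\Theta(N)$. In the second, $r_\pm=\Theta(N^{\theta/(2\pm\eta)})$, and $\eta$ can be arbitrarily small. ∎

The reciprocal of this probability is the expected number of independent uniform samples needed to observe a fraction $\theta$ of the worst-case range.

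## 6 Conclusions and Future Work

In a box, the worst-case inhomogeneity is also the typical one. In the SB sets studied here, it is confined to a vanishing part of the volume. Theorem 11 gives the order of the improvement obtained by neglecting that part. Corollary 12 shows that validation by uniform sampling will miss it, so the exact worst-case evaluation of Goldberg, Langer and Shtern (2024) cannot be replaced by such sampling. These are statements about volume. A large hypoxic region may be biologically likely although it occupies little of the set.

The results are asymptotic, and their constants are not explicit. The function fitted to brain data by Goldberg, Langer and Shtern (2024) is roughly logarithmic up to ten voxels and constant afterward. It does not satisfy Assumption 1(ii), and we make no numerical claim about that instance. Theorem 10(i) does remain valid if $\Gamma$ is truncated at a sufficiently large multiple of $\Gamma(r_n)$, since truncation then only conditions on an event of probability $1-o(1)$.

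It remains to find the leading constant of the typical range for power functions, to treat irregular tumor shapes, and to determine how much of the gain in Theorem 11 survives when the dose must be produced by a given set of beamlets.

## A Proofs

Both proofs use the Poincaré inequality of Payne and Weinberger (1960). For a convex body $K$ and a smooth function $g$ with average $\bar g$ on $K$, it gives
$$\int_K(g-\bar g)^2\le\operatorname{diam}(K)^2\int_K|\nabla g|^2.\tag{10}$$

### A.1 Proof of Lemma 4

Let $\pi(\phi)=e^{\langle h,\phi\rangle}$. Suppose that $K$ is a convex body with smooth boundary, and that $\varphi$ is smooth with zero normal derivative on $\partial K$. The weighted Reilly formula (see Kolesnikov and Milman, 2017) implies
$$\int_K\sum_{u,v}(\partial_u\partial_v\varphi)^2\,\pi\le\int_K(\Delta\varphi+\langle h,\nabla\varphi\rangle)^2\,\pi.\tag{11}$$
Indeed, its curvature term vanishes because $\log\pi$ is linear, and its boundary term is nonnegative by convexity.

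Following Grisvard (1985, Section 3.2), take convex bodies $K_j\supseteq\mathcal U$ with smooth boundaries that converge to $\mathcal U$. Let $f_j$ be the $\pi$-weighted average of $f$ on $K_j$. Let $\varphi_j$ be a smooth solution of
$$-\Delta\varphi_j-\langle h,\nabla\varphi_j\rangle=f-f_j$$
with zero normal derivative. For every smooth $g$, the field $X_j=\nabla\varphi_j$ satisfies
$$\int_{K_j}\langle X_j,\nabla g\rangle\,\pi=\int_{K_j}(f-f_j)g\,\pi.\tag{12}$$

Taking $g=\varphi_j$ and using (10) bounds $\int_{K_j}|X_j|^2$ independently of $j$. Inequality (11) bounds the derivatives of $X_j$. A subsequence therefore converges weakly in $H^1(\mathcal U)$ to a field $X$. The second assertion of the lemma follows from (11) by weak lower semicontinuity.

Since $|K_j\setminus\mathcal U|\to0$, the Cauchy–Schwarz inequality lets us pass to the limit in (12):
$$\int_{\mathcal U}\langle X,\nabla g\rangle\,\pi=\int_{\mathcal U}(f-\mathbb E^hf)g\,\pi.$$
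The choice $g=f$ gives the first assertion. Test functions supported in the interior give $-\operatorname{div}(\pi X)=(f-\mathbb E^hf)\pi$. The divergence theorem then shows that $\int_{\partial\mathcal U}g\langle X,\nu\rangle\pi=0$ for every smooth $g$. Hence the normal component vanishes. ∎

### A.2 Proof of Lemma 5

<u>Part (i):</u> Place the centroid at the origin. If the claim fails, then by convexity $K'$ contains a point $z$ on the boundary of $2K$.

The set $\operatorname{conv}(K\cup\{z\})\setminus K$ is covered by the pyramids with apex $z$ over the facets that $z$ violates. None of these facets is large. Since $z\in2K$, the pyramid over $F$ has height at most $t_F$. The total volume of the pyramids is thus less than $(k+2)^{-k}|K|$.

On the other hand, choose a linear function $l$ with $l\le1$ on $K$ and $l(z)=2$. A convex body with centroid $0$ satisfies $-K\subseteq kK$, so $l\ge-k$ on $K$. The set
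$$\frac{k+1}{k+2}\,z+\frac1{k+2}\,K$$
therefore lies in $\operatorname{conv}(K\cup\{z\})\cap\{l\ge1\}$. It has volume $(k+2)^{-k}|K|$ and meets $K$ in a null set, a contradiction.

<u>Part (ii):</u> By John's theorem, $K$ is an affine image of a polytope $\tilde K$ that contains the unit ball and lies in the ball of radius $k$. The linear part of this map has norm at most $D$. The ratio $t_F|F|/|K|$ is affinely invariant, because $t_F|F|$ is the volume of a prism. Hence the corresponding facet satisfies $|\tilde F|\ge c(k,m)|\tilde K|$.

Transfer $g$ to $\tilde K$, and apply the divergence theorem to the field $\psi\mapsto(g-\bar g)^2\psi$. Since $\langle\psi,\nu\rangle\ge1$ on $\partial\tilde K$, inequality (10) gives
$$\int_{\partial\tilde K}(g-\bar g)^2\le C(k)\int_{\tilde K}|\nabla g|^2.$$
Now average $\bar g^2\le2g^2+2(g-\bar g)^2$ over $\tilde F$, apply (10) once more, and transform back. We obtain
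$$\frac1{|K|}\int_Kg^2\le\frac{C(k,m)D^2}{|K|}\int_K|\nabla g|^2+\frac2{|F|}\int_Fg^2.$$
The claim follows because $|K|/|F|\le m(k+2)^kD$. ∎
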